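# A short proof of the curvature bound for desingularized bounded-rank matrix sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangent spaces of the variety of matrices of rank at most $r$ turn arbitrarily fast near its singular points. Khrulkov and Oseledets showed that this stops once a matrix is paired with a subspace of its kernel: for $n\times m$ matrices, the projector onto the horizontal space is Lipschitz in the Frobenius norm, with constant at most $2(\sqrt n+\sqrt{m-r})$. We derive their theorem from the Pythagorean theorem and one observation: the linearized constraints have an explicit right inverse that preserves lengths. No singular values, pseudoinverses or perturbation theorems are needed. The proof gives the smaller constant $\sqrt{2(n+m-r)}$, which we show to be optimal.

**Key words.** low-rank matrices, desingularization, orthogonal projector, Riemannian optimization

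**AMS subject classification.** 65F30

## 1. Introduction

A matrix $A\in\mathbb R^{n\times m}$ has rank at most $r$ exactly when $AY=0$ for some $Y$ with $m-r$ orthonormal columns. Khrulkov and Oseledets [5] proposed to optimize over such pairs $(A,Y)$, which form a smooth manifold. Their main theorem [5, Theorem 4] bounds its curvature uniformly, however small the singular values of $A$ are. It states that the orthogonal projectors $P,P'$ onto the horizontal spaces at any two points $(A,Y)$, $(A',Y')$ satisfy

$$
\|P-P'\|_F\le 2\big(\sqrt n+\sqrt{m-r}\big)\big(\|A-A'\|_F+\|Y-Y'\|_F\big). \tag{1}
$$

Their proof expresses $P$ through the pseudoinverse of a block matrix of Kronecker products. It computes the Gram matrix of that matrix to bound its smallest singular value, and then applies a perturbation lemma that rests on the $\sin\theta$ theorem. This note replaces those steps by a direct argument.

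- We write down a length-preserving right inverse of the linearized constraints. It gives both the smoothness of the manifold and a bound on the distance to the horizontal space (subsections 2.1 and 2.2).
- We sum this bound over an orthonormal basis and obtain (1) with the constant $\sqrt{2(n+m-r)}$ (subsection 2.3).
- We show that this constant is optimal, and that in the spectral norm the optimal constant is $1$ (section 3).

Section 2 contains the whole proof of (1).

### 1.1. Idea of the proof

A tangent vector at one point almost satisfies the tangent equations at a nearby point. The question is how far it must be moved to satisfy them exactly.

Consider the cone $\det A=0$ of $2\times2$ matrices. The gradient of the determinant has length $\|A\|_F$. Removing a residual of size $\varepsilon$ from the tangent equation therefore takes a step of length $\varepsilon/\|A\|_F$, which is unbounded near the vertex.

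Now attach to $A$ a unit vector $y$ with $Ay=0$. The tangent equations for a pair $(X,z)$ become

$$
Xy+Az=0,\qquad y^\top z=0.
$$

If their left-hand sides are $e$ and $f$ instead of zero, subtract $ey^\top$ from $X$ and $fy$ from $z$. The second correction does not disturb the first equation, because $Ay=0$. The step has exactly the length of the residual $(e,f)$, whatever $A$ is. The same correction works in all dimensions.

## 2. Curvature of the desingularization via a right inverse

### 2.1. General construction

Let $0\le r<m$ and $k=m-r$. (For $r=m$ there are no constraints and $P=I$.) Pairs of matrices carry the Euclidean norm

$$
\|(X,Z)\|^2=\|X\|_F^2+\|Z\|_F^2 .
$$

For a linear map $L$ on such pairs, $\|L\|_F^2$ is the sum of $\|Lv\|^2$ over any orthonormal basis.

The desingularization of [5] is the quotient of

$$
\widehat{\mathcal M}_r^{\rm tot}=\{(A,Y)\in\mathbb R^{n\times m}\times\mathbb R^{m\times k}:\ AY=0,\ \ Y^\top Y=I_k\}
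$$

obtained by remembering only $A$ and the span of $Y$. The *horizontal space* $\mathcal H=\mathcal H(A,Y)$ consists of the tangent vectors $(X,Z)$ to $\widehat{\mathcal M}_r^{\rm tot}$ at $(A,Y)$ that satisfy $Y^\top Z=0$. To each point $(A,Y)$ we associate the linear map

$$
N:\mathbb R^{n\times m}\times\mathbb R^{m\times k}\to\mathbb R^{n\times k}\times\mathbb R^{k\times k},\qquad N(X,Z)=(XY+AZ,\ Y^\top Z).
$$

**Lemma 1.** *At every point of $\widehat{\mathcal M}_r^{\rm tot}$ the map $N$ is onto, and*

$$
\operatorname{dist}(v,\ker N)\le\|Nv\|\qquad\text{for all } v. \tag{2}
$$

*Proof.* Put $R(E,F)=(EY^\top,\ YF)$. Since $Y^\top Y=I_k$, the map $R$ preserves lengths. Since also $AY=0$,

$$
NR(E,F)=(EY^\top Y+AYF,\ Y^\top YF)=(E,F).
$$

So $N$ is onto, and $v-RNv$ is a point of $\ker N$ at distance $\|Nv\|$ from $v$. $\square$

### 2.2. Horizontal space

The defining map $(A,Y)\mapsto(AY,\ Y^\top Y-I_k)$ takes values in pairs whose second entry is symmetric. Its differential is $N$ followed by $(E,F)\mapsto(E,F+F^\top)$, so by Lemma 1 it is onto at every point of $\widehat{\mathcal M}_r^{\rm tot}$. Thus $\widehat{\mathcal M}_r^{\rm tot}$ is a smooth manifold whose tangent space is the kernel of this differential. Adding the condition $Y^\top Z=0$ gives

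$$
\mathcal H=\ker N,\qquad d:=\dim\mathcal H=(nm+mk)-(nk+k^2)=(n+m)r-r^2 .
$$

*Remark.* The quotient is a smooth manifold of dimension $d$ as well [5, Theorem 2], although we do not need this. Up to a permutation of coordinates, a standard chart of the Grassmannian represents a subspace as the span of $\begin{bmatrix}I_k\\ W\end{bmatrix}$. There the condition on $A=[A_1\ \ A_2]$ reads $A_1=-A_2W$. This is the graph of a polynomial map in the $nr+rk=d$ entries of $(A_2,W)$.

### 2.3. Estimation of curvature

Fix two points $(A,Y)$ and $(A',Y')$ of $\widehat{\mathcal M}_r^{\rm tot}$. Primes mark objects attached to the second point, and we write $\Delta A=A-A'$ and $\Delta Y=Y-Y'$.

**Theorem 2.** *The orthogonal projectors $P,P'$ onto $\mathcal H,\mathcal H'$ satisfy*

$$
\|P-P'\|_F^2\le 2k\,\|\Delta A\|_F^2+2(n+k)\,\|\Delta Y\|_F^2 . \tag{3}
$$

*In particular, $P$ is Lipschitz in $(A,Y)$ with constant $\sqrt{2(n+m-r)}$.*

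*Proof.* Let $v_1,\dots,v_d$ be an orthonormal basis of $\mathcal H'$. Both projectors have trace $d$, so by the Pythagorean theorem

$$
\tfrac12\|P-P'\|_F^2=d-\operatorname{tr}(PP')=\sum_{i=1}^d\big(1-\|Pv_i\|^2\big)=\sum_{i=1}^d\operatorname{dist}(v_i,\mathcal H)^2 .
$$

Since $N'v_i=0$, Lemma 1 bounds the last sum by

$$
\sum_{i=1}^d\|(N-N')v_i\|^2\le\|N-N'\|_F^2 .
$$

Finally,

$$
(N-N')(X,Z)=(X\,\Delta Y+\Delta A\,Z,\ \ \Delta Y^\top Z). \tag{4}
$$

This map applies $\Delta Y$ to each of the $n$ rows of $X$, and both $\Delta A$ and $\Delta Y^\top$ to each of the $k$ columns of $Z$. Summing over the standard basis gives

$$
\|N-N'\|_F^2=n\|\Delta Y\|_F^2+k\big(\|\Delta A\|_F^2+\|\Delta Y\|_F^2\big).\qquad\square
$$

Inequality (1) follows, because $\sqrt{2(n+k)}\le 2(\sqrt n+\sqrt k)$ and $\|(\Delta A,\Delta Y)\|\le\|\Delta A\|_F+\|\Delta Y\|_F$.

## 3. Further estimates

### 3.1. Spectral norm

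The dimensions enter (3) only through the sum over a basis. In the spectral norm they disappear.

**Theorem 3.** *For any two points of $\widehat{\mathcal M}_r^{\rm tot}$,*

$$
\|P-P'\|_2\le\|\Delta A\|_2+\|\Delta Y\|_2 .
$$

*Proof.* Denote the right-hand side by $c$. Splitting (4) as $(X\Delta Y,\Delta Y^\top Z)+(\Delta A\,Z,0)$ shows that $\|N-N'\|_2\le c$. Lemma 1 then gives $\|(I-P)P'\|_2\le c$. Exchanging the two points and transposing gives $\|P(I-P')\|_2\le c$.

For $u\in\mathcal H'$ and $w\perp\mathcal H'$ we have

$$
(P-P')(u+w)=Pw-(I-P)u .
$$

The two terms on the right are orthogonal, and their lengths are at most $c\|w\|$ and $c\|u\|$. Hence $\|(P-P')(u+w)\|\le c\|u+w\|$. $\square$

### 3.2. Optimality of the constants

**Theorem 4.** *Let $1\le r<m$. Neither the constant $\sqrt{2(n+m-r)}$ in Theorem 2 nor the constant $1$ in Theorem 3 can be lowered.*

*Proof.* Take $A=A'=0$ and any $Y$ with orthonormal columns. Let $y$ be its first column, and let $w$ be a unit vector orthogonal to all its columns. For $0<t<\pi/2$, form $Y'$ by replacing $y$ with $y'=y\cos t+w\sin t$. Then

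$$
\|\Delta Y\|_F=\|\Delta Y\|_2=2\sin(t/2).
$$

At $A=0$ the horizontal equations are $XY=0$ and $Y^\top Z=0$, so $P(X,Z)=(X-XYY^\top,\ Z-YY^\top Z)$. Therefore

$$
(P-P')(X,Z)=(XD,\ DZ),\qquad D=y'y'^\top-yy^\top .
$$

The symmetric matrix $D$ has rank two, trace zero and $\|D\|_F^2=2\sin^2t$, so its nonzero eigenvalues are $\pm\sin t$. It follows that

$$
\frac{\|P-P'\|_F}{\|\Delta Y\|_F}=\sqrt{2(n+k)}\,\cos\frac t2,\qquad \frac{\|P-P'\|_2}{\|\Delta Y\|_2}=\cos\frac t2 .
$$

Letting $t\to0$ proves both claims. $\square$

Since $\Delta A=0$ in this example, $\sqrt{2(n+m-r)}$ is also the best constant when distance is measured by the sum of norms, as in (1).

## 4. Related work

The manifold, the map $N$, the bound (1) and the plan of controlling $P-P'$ by $N-N'$ are due to Khrulkov and Oseledets [5]. We know of no earlier proof of (1) other than theirs. Lemma 1 is equivalent to their estimate $\sigma_{\min}(N)\ge1$, which they read off from $NN^\top$. They then use a lemma of Dutta and Li [3, Lemma 3.4], proved there from Wedin's $\sin\theta$ theorem.

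Rebjock and Boumal [6] develop the Riemannian geometry of the desingularization. To prove smoothness, they solve $XY+AZ=E$ by $(X,Z)=(EY^\top,0)$ [6, Lemma 2.3], which is the first half of our map $R$. What we add is that the second half $F\mapsto YF$ completes it to an isometric right inverse of $N$, so that the same formula also bounds the curvature. Extensions of the desingularization to tensors and to additional constraints appear in [4] and [8].

The trace identity in the proof of Theorem 2 is standard. So is the device of testing one subspace against the equations of another; Drineas and Ipsen [2, Theorem 2.1] give a short spectral-norm argument of this kind. General perturbation bounds for orthogonal projectors in terms of pseudoinverses were obtained by Sun (see [7, (1.1)–(1.2)]) and refined by Chen, Chen and Li [1] and by Xu [7]. Combined with the Gram matrix computation of [5] and the norms of $N-N'$ found above, Sun's inequalities would also yield the constants of Theorems 2 and 3. The proofs given here need neither those inequalities nor the Gram matrix. We have not seen the optimal constants for this manifold stated before.
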